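# Event-Triggered Distributed Optimization over Directed Networks: A Short Convergence Proof by Completing a Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem stated by Xian, Tao, Liu, Wang and Zhao for their event-triggered distributed optimization algorithm. The digraph is fixed and strongly connected, the local costs are strongly convex with locally Lipschitz gradients, the triggering thresholds decay exponentially, and the initial estimator states sum to one. For every positive, continuous, non-increasing gain that tends to zero and has infinite integral, all agents converge to the exact minimizer and Zeno behavior does not occur. The proof uses one Lyapunov function and one completed square, and needs no separate consensus analysis. The same estimate shows that a constant gain gives exact convergence if and only if the local costs share their minimizer.**

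## I. Introduction

In a distributed optimization problem (DOP), networked agents minimize a sum of private cost functions by exchanging information with their neighbors. The basic method combines consensus with local gradient steps [2]. On a weight-unbalanced digraph, plain consensus weights the agents unequally, and a correction is required.

One correction is push-sum, which divides by an auxiliary state [3]. Another is to learn node weights that balance the graph, as Makhdoumi and Ozdaglar did in discrete time [4]. Later, Kim and Choi analyzed an event-triggered push-sum method [5]. The analyses in [4], [5] assume bounded (sub)gradients, first estimate the disagreement among agents, and then study their average. Wang and Ren removed the usual square summability of the step sizes from the distributed subgradient method [6]. In continuous time, the diminishing gradient flow on undirected graphs is treated with two Lyapunov functions in [7, Theorem 4.1].

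Xian *et al.* [1] proposed an event-triggered distributed optimization algorithm (ETDOA) that learns the balancing weights in continuous time; see [8] for related work on heterogeneous agents. Their Theorem 1 asserts exact convergence without Zeno behavior. Its proof uses two Lyapunov functions, Barbalat's lemma, an imported reduction to a nominal system, and two Zeno arguments. It also has gaps. Equation (12) of [1] treats the optimum as an equilibrium, which it is only when every local gradient vanishes there. Inequality (17) of [1] applies a spectral gap to vectors that may lie in the kernel of the Laplacian. The final estimate reaches only a neighborhood of the optimum. No other proof of the theorem is known to the present author.

This paper proves that theorem for the unchanged algorithm. The contributions are as follows.

First, the proof is short. One completed square controls disagreement and optimality together, and one scalar weight absorbs all sampling and estimation errors. The resulting inequality gives boundedness and convergence, and the exclusion of Zeno behavior follows from boundedness. Apart from elementary linear algebra and differential equations, only the Perron–Frobenius theorem is used.

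Second, the theorem is obtained at full strength. Where [1] asks for a suitable gain, every positive, continuous, non-increasing, vanishing and non-integrable gain is admitted. The threshold parameters are arbitrary positive numbers, and no Lipschitz constant enters the estimates.

Third, the same inequality settles the constant-gain case and corrects [1, Corollary 1].

Both devices have precedents. Completing the square is the quadratic case of the Fenchel-conjugate estimate of Attouch and Czarnecki [9, Lemma 2.1 and Theorem 2.2], which is the closest earlier argument. That theorem concerns an unperturbed flow and, for a quadratic penalty, requires a square-integrable gain after time rescaling. The weight is a Gronwall integrating factor, analogous to the normalization of Robbins and Siegmund [10]; a discrete version appears in [5]. What is added here is their combination into one inequality for the sampled system.

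Section II collects the preliminaries. Section III contains the algorithm, the theorem and its proof. Section IV gives an example, and Section V concludes.

*Notations:* $\mathbf 1$ is the all-ones vector in $R^N$, $I_n$ is the identity matrix, and $\otimes$ is the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. Variables without an agent index are stacked over the agents.

## II. Preliminaries and Problem Statement

### A. Graph theory

Consider $N$ agents and a fixed matrix $\mathscr A=[a_{ij}]$ of nonnegative weights, with $a_{ij}>0$ exactly when agent $i$ receives from agent $j$. Put $d_j^{out}=\sum_i a_{ij}$ and $\mathscr L=\mathrm{diag}(d_1^{out},\dots,d_N^{out})-\mathscr A$. Then $\mathbf 1^T\mathscr L=0$, so the range of $\mathscr L$ lies in $\mathscr H=\{v\in R^N:\mathbf 1^Tv=0\}$.

*Assumption 1:* The digraph is strongly connected.

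*Assumption 2:* Agent $i$ knows $d_i^{out}$.

Assumption 2 is needed only to run the algorithm. The following facts are standard, and their proof is included for completeness.

*Lemma 1:* Under Assumption 1:

1. There is a positive vector $\phi$ with $\mathscr L\phi=0$ and $\mathbf 1^T\phi=1$.
2. There are $K,\lambda>0$ such that $\|e^{-\mathscr Lt}v\|\le Ke^{-\lambda t}\|v\|$ for all $v\in\mathscr H$ and $t\ge0$.
3. With $\Phi=\mathrm{diag}(\phi)$, the matrix $\hat{\mathscr L}=\mathscr L\Phi+\Phi\mathscr L^T$ is positive semidefinite with kernel $\mathrm{span}\{\mathbf 1\}$.

***Proof*:** By the Perron–Frobenius theorem, the spectral radius of an irreducible nonnegative matrix is an algebraically simple eigenvalue with a positive eigenvector [11, Theorem 8.4.4]. Apply this to $dI_N-\mathscr L$ with $d>\max_i d_i^{out}$. Its column sums all equal $d$, so its spectral radius is $d$. This gives 1), and shows that zero is a simple eigenvalue of $\mathscr L$ while all others have positive real parts. Since $R^N=\mathrm{span}\{\phi\}\oplus\mathscr H$ is an invariant splitting, $-\mathscr L$ is Hurwitz on $\mathscr H$, which gives 2). Finally, $\mathbf 1^T\mathscr L=0$ and $\mathscr L\phi=0$ yield
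$$v^T\hat{\mathscr L}v=\sum_{i,j}a_{ij}\phi_j(v_i-v_j)^2,$$
and 3) follows from connectivity. ■

### B. Problem statement

The DOP is
$$\min_{x_1,\dots,x_N\in R^n}\ \sum_{i=1}^N h_i(x_i)\quad\text{s.t. } x_1=\dots=x_N. \tag{1}$$

*Assumption 3:* Each $h_i:R^n\to R$ is differentiable with a locally Lipschitz gradient, and there is $\mu>0$ such that, for all $i$ and all $y,z\in R^n$,
$$(y-z)^T(\nabla h_i(y)-\nabla h_i(z))\ge\mu\|y-z\|^2 .$$

In [1], "globally Lipschitz" is defined to mean locally Lipschitz at every point. Assumption 3 covers both that definition and the usual one. By strong convexity, $\sum_ih_i$ has a unique minimizer $x^*\in R^n$.

## III. ETDOA over Directed Networks

The algorithm of [1] is
$$\dot x_i=-\alpha(t)\nabla h_i(x_i)-d_i^{out}\gamma_i\tilde x_i+\sum_j a_{ij}\gamma_j\tilde x_j, \tag{2a}$$
$$\dot\gamma_i=-d_i^{out}\tilde\gamma_i+\sum_j a_{ij}\tilde\gamma_j. \tag{2b}$$
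Here $\gamma_i$ is a scalar, $\tilde x_i=x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$, and $\tilde\gamma_i=\gamma_i(\tau_k^i)$ on $[\tau_k^i,\tau_{k+1}^i)$. Write $e_{xi}=\tilde x_i-x_i$ and $e_{\gamma i}=\tilde\gamma_i-\gamma_i$. The triggering instants are $t_0^i=\tau_0^i=0$ and
$$t_{k+1}^i=\inf\{t>t_k^i:\|e_{xi}(t)\|^2\ge\mu_{1i}e^{-\upsilon_{1i}t}\}, \tag{3a}$$
$$\tau_{k+1}^i=\inf\{t>\tau_k^i:|e_{\gamma i}(t)|^2\ge\mu_{2i}e^{-\upsilon_{2i}t}\}, \tag{3b}$$
where $\mu_{1i},\upsilon_{1i},\mu_{2i},\upsilon_{2i}$ are arbitrary positive constants. As in [1], the gain $\alpha:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, with
$$\lim_{t\to\infty}\alpha(t)=0,\qquad\int_0^\infty\alpha(t)\,dt=\infty. \tag{4}$$
With $\Lambda_d=\mathrm{diag}(\gamma)$ and $\nabla h(x)$ the stack of the $\nabla h_i(x_i)$, system (2) reads
$$\dot x=-\alpha\nabla h(x)-(\mathscr L\Lambda_d\otimes I_n)\tilde x,\qquad\dot\gamma=-\mathscr L\tilde\gamma. \tag{5}$$

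Between events, (5) is an ordinary differential equation with a locally Lipschitz right-hand side. After each reset, every error is strictly below its threshold. Solving from one event to the next therefore gives a unique continuous, piecewise $C^1$ solution on a maximal interval $[0,T)$. If $T<\infty$, then either events accumulate at $T$ or the state is unbounded. The estimates below are derived on $[0,T)$, with constants independent of $T$.

*Lemma 2:* Under Assumption 1 and $\mathbf 1^T\gamma(0)=1$, there are $C,\nu>0$ such that $\|e_x(t)\|$ and $\|\gamma(t)-\phi\|$ are at most $Ce^{-\nu t}$ on $[0,T)$.

***Proof*:** Choose $0<\nu<\lambda$ with $2\nu\le\min_i\min\{\upsilon_{1i},\upsilon_{2i}\}$. By (3), $\|e_x\|$ and $\|e_\gamma\|$ are $O(e^{-\nu t})$. The error $\eta=\gamma-\phi$ satisfies $\dot\eta=-\mathscr L\eta-\mathscr Le_\gamma$, so
$$\eta(t)=e^{-\mathscr Lt}\eta(0)-\int_0^te^{-\mathscr L(t-s)}\mathscr Le_\gamma(s)\,ds .$$
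Both $\eta(0)$ and $\mathscr Le_\gamma(s)$ lie in $\mathscr H$. Hence Lemma 1 and $\nu<\lambda$ give $\|\eta(t)\|=O(e^{-\nu t})$. ■

*Theorem 1:* Let Assumptions 1–3 hold, and let $\alpha$ be positive, continuous and non-increasing and satisfy (4). Take any $x(0)$ and any $\gamma(0)$ with $\sum_i\gamma_i(0)=1$. Then the solution of (2)–(3) exists for all $t\ge0$, and
$$\lim_{t\to\infty}x_i(t)=x^*,\qquad i=1,\dots,N.$$
Every bounded time interval contains finitely many events and requires finitely many messages. Thus there is no Zeno behavior, and continuous communication is avoided.

***Proof*:** The first part turns optimality of $x^*$ into an algebraic inequality. The second part applies it along the solution.

### A. Optimality analysis

Put
$$\bar x=\mathbf 1\otimes x^*,\qquad g=\nabla h(\bar x),\qquad M=\mathscr L\Phi\otimes I_n,\qquad S=M+M^T .$$
By Lemma 1, $M\bar x=0$, and $S$ is positive semidefinite with kernel $\{\mathbf 1\otimes v:v\in R^n\}$. The optimality condition $\sum_i\nabla h_i(x^*)=0$ says that $g$ is orthogonal to this kernel. Hence $g=Sw$ for some $w$. Set $c=w^TSw\ge0$. For every $\xi\in R^{Nn}$ and $\alpha>0$,
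$$0\le(\xi+\alpha w)^TS(\xi+\alpha w)=2\xi^TM\xi+2\alpha\xi^Tg+c\alpha^2 .$$
Strong convexity gives $\xi^Tg\le\xi^T\nabla h(\bar x+\xi)-\mu\|\xi\|^2$. Therefore
$$-2\xi^T\big(M\xi+\alpha\nabla h(\bar x+\xi)\big)\le-2\mu\alpha\|\xi\|^2+c\alpha^2. \tag{6}$$

### B. Convergence analysis

Let $\xi=x-\bar x$. By (5),
$$\dot\xi=-M\xi-\alpha\nabla h(\bar x+\xi)-r,\qquad r=Me_x+\big(\mathscr L(\Lambda_d-\Phi)\otimes I_n\big)\tilde x. \tag{7}$$
Since $\tilde x=\bar x+\xi+e_x$, Lemma 2 gives $\|r\|\le\kappa e^{-\nu t}(1+\|\xi\|)$ for some constant $\kappa>0$. Using (6) and $2\|\xi\|(1+\|\xi\|)\le3(1+\|\xi\|^2)$, one obtains between events
$$\frac{d}{dt}\|\xi\|^2\le-2\mu\alpha\|\xi\|^2+c\alpha^2+3\kappa e^{-\nu t}(1+\|\xi\|^2). \tag{8}$$

Define
$$\rho(t)=\exp\Big(\frac{3\kappa}{\nu}e^{-\nu t}\Big),\qquad V=\rho\,(1+\|\xi\|^2),\qquad b=\rho\Big(1+\frac{c\alpha}{2\mu}\Big).$$
Because $\dot\rho=-3\kappa e^{-\nu t}\rho$, the weight cancels the last term of (8), leaving
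$$\dot V\le\rho\,(-2\mu\alpha\|\xi\|^2+c\alpha^2)=-2\mu\alpha\,(V-b).$$
The function $b$ is non-increasing. For fixed $s$ and $t\ge s$, one may therefore replace $b(t)$ by $b(s)$, so that $(V(t)-b(s))\exp(2\mu\int_s^t\alpha)$ is non-increasing in $t$. As $\rho\ge1$ and $b>0$, it follows that
$$1+\|\xi(t)\|^2\le b(s)+V(s)\exp\Big(-2\mu\int_s^t\alpha\Big),\qquad0\le s\le t<T. \tag{9}$$

*Zeno behavior.* By (9) with $s=0$, $x$ is bounded on $[0,T)$, and by Lemma 2 so is $\gamma$. Their samples are then bounded too, and (5) gives a constant $J>0$ that bounds $\|\dot x\|$ and $\|\dot\gamma\|$. Between consecutive events the error must grow from zero to its threshold, so
$$J\,(t_{k+1}^i-t_k^i)\ge\sqrt{\mu_{1i}}\,e^{-\upsilon_{1i}t_{k+1}^i/2},$$
and likewise for the $\tau_k^i$. On a bounded time interval the right-hand side is bounded away from zero, so events cannot accumulate. The state is bounded as well, and hence $T=\infty$.

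*Convergence.* Letting $t\to\infty$ in (9) and using $\int_s^\infty\alpha=\infty$ gives
$$\limsup_{t\to\infty}\|\xi(t)\|^2\le b(s)-1\qquad\text{for every } s\ge0. \tag{10}$$
Since $\rho(s)\to1$ and $\alpha(s)\to0$, the right-hand side tends to zero as $s\to\infty$. Thus $\xi(t)\to0$.

*Messages.* Samples are sent only at events. The only unsampled neighbor variable in (2) is $\gamma_j$. By (2b), it is piecewise affine, and its slope changes only at events of agent $j$ or of its in-neighbors. It therefore suffices for agent $j$ to send $\gamma_j(0)$ and each new slope. ■

*Remark 1:* The finiteness of the number of messages is the precise sense given here to the reduction of communication cost asserted in [1]. One can also avoid sending slopes by replacing $\gamma$ with $\tilde\gamma$ in (2a). The proof is unchanged, because $\|\tilde\gamma-\phi\|=O(e^{-\nu t})$.

*Corollary 1:* Keep the hypotheses of Theorem 1, but let $\alpha$ be a positive constant. Then the solution exists for all $t\ge0$ without Zeno behavior, and
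$$\limsup_{t\to\infty}\|x(t)-\bar x\|^2\le\frac{c\alpha}{2\mu}. \tag{11}$$
Moreover, $x(t)\to\bar x$ if and only if $\nabla h_i(x^*)=0$ for every $i$.

***Proof*:** The argument up to (10) does not use $\alpha\to0$, and now $b(s)-1\to c\alpha/(2\mu)$. This gives (11). If $g=0$, then $c=w^Tg=0$, so $\xi\to0$. Conversely, if $\xi\to0$, then integrating (7) over $[t,t+1]$ gives $\xi(t+1)-\xi(t)\to-\alpha g$, which forces $g=0$. ■

*Remark 2:* When $g\ne0$, the Zeno statement in Theorem 1 cannot be strengthened to a positive lower bound on all inter-event times. The step function $\tilde x_i$ tends to $x^*$, and its jump at $t_k^i$ has size $O(e^{-\nu t_k^i})$. With such a lower bound, summing the jumps after time $t$ would give $\|\xi(t)\|=O(e^{-\nu t})$. By (7), $\int_0^t\alpha\nabla h(x)$ would then stay bounded. This contradicts $\nabla h(x)\to g\neq0$ and (4).

## IV. Example

Take two agents with scalar states, weights $a_{12}=1$ and $a_{21}=2$, and costs $h_1(y)=\frac12(y-1)^2$ and $h_2(y)=\frac12(y+1)^2$. The digraph is unbalanced, and
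$$x^*=0,\quad\mu=1,\quad\phi=\big(\tfrac13,\tfrac23\big)^T,\quad S=\tfrac43\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad g=(-1,1)^T .$$
One may take $w=\frac38g$, which gives $c=\frac34$. By Theorem 1, both states tend to $0$ for every admissible gain. This includes $\alpha(t)=(t+1)^{-1/2}$, which is not square integrable.

Now let $\alpha$ be constant, and put $p=3\alpha/(3\alpha+4)$. Substitution in (2) shows that $\gamma\equiv\phi$, $x\equiv(p,-p)^T$ is a solution, with no events after $t=0$. Since $p>0$, the exact convergence claimed in [1, Corollary 1] fails for every constant gain, however small. For $\alpha=\frac43$, both sides of (11) equal $\frac12$, so that bound is attained.

## V. Conclusions

For strongly convex costs with locally Lipschitz gradients on a fixed strongly connected digraph, the convergence theorem of [1] follows from the completed square (6) and the weighted estimate (9). The proof covers every positive, continuous, non-increasing gain that vanishes and is not integrable. A constant gain yields only the error bound (11) in place of exact convergence, unless the local costs share their minimizer. Constrained problems and switching digraphs are not treated here.
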